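\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gs}{G^*_{\mathrm{sub}}}
\newcommand{\Gf}{G^*_{\mathrm{fb}}}
\newcommand{\Gd}{G^*_{\mathrm{dir}}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Subsidy Rules with Several Treatments:\\ Sharp Welfare Guarantees under Logit Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Governments often subsidize several competing programs and let individuals choose among them. With one program, Chen and Xie (2022) showed that under positive selection the best subsidy does as well as a policy-maker who observes the private information behind take-up. We determine how much of this result survives with $J$ programs and an outside option. We assume multinomial logit choice and unrestricted subsidies, and we do not count transfers as costs. The mean outcome under each treatment is a common baseline plus a nonnegative return that depends only on the resistance to that treatment and decreases in it. For every $J$, we find the exact worst-case ratio of the optimal subsidy's gain over the baseline to the first-best gain. It equals $1$ for one program and $(3\sqrt5-5)/2\approx0.854$ for two, and it decreases to an explicit limit of about $0.7795$. If take-up shares are prescribed, the sharp ratio is $1-(1-1/J)^J$. We then allow any continuous i.i.d.\ taste shocks with an unbounded upper tail and a convergent hazard rate, each return increasing in its own shock. The worst case over all $J$ is exactly $1/2$ if the hazard rate tends to zero or infinity, as under independent probit, and is larger otherwise. Within this class, logit has the best guarantee.
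\end{abstract}

\section{Introduction}

A job seeker who is offered a training voucher can usually spend it on one of several courses. A student chooses among subsidized fields of study, and a parent among types of childcare. In each case the government sets one subsidy per option, and the individual, who knows more about her own circumstances, makes the choice.

Chen and Xie (2022) gave a strong reason to design policy in this way. They consider one program and assume \emph{positive selection}: those who are more willing to participate have higher returns. The optimal subsidy then attains the \emph{first-best} welfare, that of a policy-maker who sees each person's unobserved resistance and assigns treatment directly. Private information costs nothing.

In this paper, we ask what private information costs when programs compete for the same people. Positive selection ranks individuals correctly within each program. It does not rank programs correctly for a given individual. A subsidy large enough to attract everyone who belongs in one program also attracts people who belong in another. One might expect this loss to become overwhelming as programs are added. We show that under logit choice it stays below $23$ percent, and we compute its worst case exactly.

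Our setting is the multinomial logit model with $J$ programs and an outside option. The mean outcome under each treatment is a common baseline plus a nonnegative return, which is an arbitrary decreasing function of the resistance to that treatment. Subsidies can produce any interior take-up shares. As in the first-best comparison of Chen and Xie, transfers are not counted as costs. For $J=1$, our restriction on outcomes is equivalent to their decreasing marginal treatment effect (MTE).

We first characterize the largest number $\rho_J$ such that the optimal subsidy always secures a fraction $\rho_J$ of the first-best gain over the baseline. It solves an equation involving only partitions of the unit interval, and
\[
\rho_1=1,\qquad \rho_2=\frac{3\sqrt5-5}{2}\approx0.8541,\qquad \rho_J\downarrow\rho_\infty\approx0.7795 .
\]
Thus, about two thirds of the limiting loss already appears with the second program. The corresponding guarantee for a mandate is $1/(J+1)$. When the subsidy must reproduce given take-up shares, for instance because of capacity limits, the sharp guarantee is $1-(1-1/J)^J$.

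We then ask whether the logit specification matters. Consider continuous i.i.d.\ taste shocks with an unbounded upper tail and a convergent hazard rate, and let each return increase in its own shock. The guarantee that holds for all $J$ exceeds $1/2$ if and only if the limiting hazard rate is positive and finite, and no distribution in this class improves on logit. Logit and independent probit therefore have different guarantees, about $0.78$ and exactly $0.5$.

Section \ref{sec:model} sets out the model, after a review of related work. Section \ref{sec:opt} characterizes optimal subsidies. Section \ref{sec:welfare} contains the sharp guarantees, and Section \ref{sec:taste} treats other taste distributions. Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}.

\subsection{Connection to the literature}

The closest result is Proposition 7 of Chen and Xie (2022), which is our case $J=1$. Liu (2026) studies the estimation of encouragement rules for a binary treatment. Both papers build on the MTE of Heckman and Vytlacil (2005). Work on selection among several treatments has concentrated on identification and estimation (Dubin and McFadden, 1984; Dahl, 2002; Lee and Salani\'e, 2018). Our outcome restriction is a monotone version of the index sufficiency of Dahl (2002) and the own-shock restriction of Kim (2026), with a common term added. The fact that it makes selection depend on a single choice probability comes from that literature. To our knowledge, the worst-case efficiency of subsidies in this model has not been determined.

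In mechanism design, multidimensional private information is known to obstruct efficiency (Jehiel and Moldovanu, 2001). Guarantees of one half come from the prophet inequality of Samuel-Cahn (1984), which Chawla et al.\ (2010) applied to pricing and Kleinberg and Kleinberg (2018) to delegation. The lower bound of $1/2$ in Section \ref{sec:taste} is that argument, and our matching examples adapt the classical pairing of a safe prize with a long shot. Khodabakhsh et al.\ (2024) study delegated discrete choice without transfers, where no constant fraction of the first-best is attainable.

For independent rewards inspected in an order of one's choosing, the sharp prophet constant is now known to be about $0.745$ (Peng and Tang, 2026; Singhal, 2026). That bound does not carry over to subsidies, as our probit result shows. Under logit choice, subsidies exceed it.

Our proofs also borrow three ideas. The simplex form of logit choice is the geometric rounding of Ge et al.\ (2011). Giving each alternative a fixed fraction of its first-best allocation, and then checking that this is feasible, follows Feige and Vondr\'ak (2006) and Peng and Tang (2022). Lemma \ref{lem:interval} is a continuous version of the optimality of consecutive partitions (Chakravarty et al., 1985).

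\section{The Model}\label{sec:model}

\subsection{Data-generating process: logit selection}

The treatments are $j=0,\dots,J$, where $0$ is the outside option. The potential outcomes $Y_0,\dots,Y_J$ are integrable. Let $X$ denote covariates, $Z$ the vector of subsidies, and $W$ other instruments. The individual chooses
\[
D=\argmax_j\,\{v_j(X,W,Z)+\varepsilon_j\},
\]
and we observe $Y=Y_D$.

\begin{assumption}[Logit Selection]\label{a:logit}
Given $X$, the shocks $\varepsilon_0,\dots,\varepsilon_J$ are i.i.d.\ standard Gumbel, and $(W,Z)$ is independent of $(\varepsilon,Y_0,\dots,Y_J)$.
\end{assumption}

Define the propensity scores and the \emph{resistances} by
\[
g_j=\frac{e^{v_j}}{\sum_k e^{v_k}},\qquad U_j=\frac{e^{-\varepsilon_j}}{\sum_k e^{-\varepsilon_k}}.
\]
The variables $e^{-\varepsilon_j}$ are standard exponential. Hence $U$ is uniform on the simplex $\Delta=\{u\in\mathbb{R}_+^{J+1}:\sum_ju_j=1\}$ and is independent of $T=\sum_ke^{-\varepsilon_k}$. The choice equation becomes
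\begin{equation}\label{eq:choice}
D=\argmin_j\ U_j/g_j(X,W,Z).
\end{equation}
Knowing $U$ is the same as knowing the differences $\varepsilon_j-\varepsilon_0$, so $U$ is exactly the private information that affects choice. When $J=1$, Equation \eqref{eq:choice} is the familiar $D=\one\{U_1\le g_1\}$ with $U_1$ uniform on $[0,1]$.

\begin{assumption}[Positive Selection]\label{a:pos}
For each $j$,
\[
\E[Y_j\mid X=x,U=u]=b(x,u)+h_j(x,u_j),
\]
where both terms are integrable and $h_j$ is nonnegative and weakly decreasing in $u_j$.
\end{assumption}

We call $b$ the \emph{baseline} and $h_j$ the \emph{return} to treatment $j$. The baseline may depend on all the resistances in any way. For $J\ge2$, it is a substantive restriction that each return depends only on its own resistance.

\begin{example}[One Program]
For $J=1$, Assumption \ref{a:pos} gives $\mathrm{MTE}(u)=h_1(u)-h_0(1-u)$, which is decreasing. Conversely, for any decreasing MTE, let $h_1(u)$ and $h_0(1-u)$ be its positive and negative parts, and let $b$ be the smaller of the two conditional means. Then Assumption \ref{a:pos} holds.
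\end{example}

\begin{example}[Own-Shock Selection]\label{ex:own}
Suppose that $\E[Y_j\mid\varepsilon]=\tilde b(\varepsilon)+f_j(\varepsilon_j)$, with $f_j$ nonnegative and increasing. Then Assumption \ref{a:pos} holds with $h_j(u)=\E f_j(-\log(uT))$. Linear control functions $f_j(e)=a_j+c_je$ with $c_j\ge0$ are also covered. They give $h_j(u)=\text{constant}-c_j\log u$, which is nonnegative once a common constant is moved into $b$.
\end{example}

\subsection{Subsidy rules and welfare benchmarks}

A subsidy rule assigns a vector $\pi(x,w)$ in an action space $\mathcal Z^p$ to each observable type. It replaces $Z$ in Equation \eqref{eq:choice} and leaves the rest of the model unchanged.

\begin{assumption}[Rich Subsidies]\label{a:rich}
For each $(x,w)$, the map $g(x,w,\cdot)$ takes $\mathcal Z^p$ onto the relative interior of $\Delta$.
\end{assumption}

This holds if each program's subsidy enters its utility linearly and may take either sign. Rules can be chosen separately for each type, so we fix $(X,W)=(x,w)$ and drop it from the notation.

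Choosing subsidies now amounts to choosing take-up shares $p\in\Delta$. Let $D^p$ minimize $U_j/p_j$ over the treatments with $p_j>0$. Welfare is $S(p)=\E[Y_{D^p}]=\E[b(U)]+G(p)$, where
\[
G(p)=\E\big[h_{D^p}(U_{D^p})\big]
\]
is the \emph{gain}. We show below that $G$ is continuous. Including the boundary of $\Delta$, which consists of limits of subsidy rules, therefore does not change its supremum.

Following Chen and Xie (2022), a \emph{direct policy} mandates a treatment, and an \emph{infeasible policy} assigns treatment as a function of $U$. The optimal gains of the three kinds of policy are
\[
\Gd=\max_j\E[h_j(U_j)],\qquad \Gs=\max_{p\in\Delta}G(p),\qquad \Gf=\E\big[\max_jh_j(U_j)\big].
\]
We state guarantees in terms of gains. If $\E[b(U)]\ge0$, the same guarantees hold for welfare levels.

\section{Optimal Subsidy Rules}\label{sec:opt}

We begin by writing the gain as a sum of one-dimensional terms.

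\begin{proposition}[Welfare Representation and Optimality]\label{p:rep}
Under Assumptions \ref{a:logit}--\ref{a:rich},
\[
G(p)=\sum_{j=0}^JR_j(p_j),\qquad R_j(p_j)=\int_0^{p_j}h_j(u)\,J\Big(1-\frac u{p_j}\Big)^{J-1}du ,
\]
and each $R_j$ is continuous and concave. If $J\ge2$, each $R_j$ is differentiable on $(0,1)$, and an interior $p$ is optimal if and only if $R_0'(p_0)=\dots=R_J'(p_J)$.
\end{proposition}

The weight in the integral shows the source of the loss. With one program, it is constant: everyone with resistance below $p_j$ takes treatment $j$. With several programs, some of these people are drawn elsewhere, and a subsidy no longer acts as a cutoff on resistance.

\section{Welfare Properties of Subsidy Rules}\label{sec:welfare}

\subsection{The sharp fraction of the first-best}

Let $J\ge2$. Each $U_j$ has distribution function $B(t)=1-(1-t)_+^J$. Define
\[
\varphi(p)=pB(1/p),\qquad \psi=\varphi^{-1}:[0,J)\to[0,\infty).
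\]
The function $\psi$ has a simple meaning. To enroll a mass $q$ of people with $U_j\le\ell$ in treatment $j$, the policy-maker must give that treatment a total share of $\ell\psi(q/\ell)$. For $\alpha\in[0,1)$, put
\begin{equation}\label{eq:C}
C_J(\alpha)=\max_{0=t_0\le t_1\le\dots\le t_{J+1}\le1}\ \sum_{i=0}^J(t_{i+1}-t_i)\,\psi\!\left(\alpha\,\frac{B(t_{i+1})-B(t_i)}{t_{i+1}-t_i}\right),
\end{equation}
where an interval of length zero contributes zero. We will see that $C_J(\alpha)$ is the total share needed, in the worst case, to secure a fraction $\alpha$ of the first-best gain. The total share available is one.

\begin{proposition}[Sharp Guarantee]\label{p:main}
Let $J\ge2$. The equation $C_J(\alpha)=1$ has a unique root $\rho_J\in(0,1)$. Under Assumptions \ref{a:logit}--\ref{a:rich}, there is a $p\in\Delta$ such that
\begin{equation}\label{eq:dom}
\PP\big(h_{D^p}(U_{D^p})>y\big)\ \ge\ \rho_J\,\PP\big(\max_jh_j(U_j)>y\big)\qquad\text{for all }y\ge0 .
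\end{equation}
In particular, $\Gs\ge\rho_J\Gf$. Moreover, there are returns of the form $h_j(u)=a_j\one\{u\le\ell_j\}$ for which $\Gs=\rho_J\Gf>0$.
\end{proposition}

Inequality \eqref{eq:dom} is stronger than a comparison of means, since a single vector of shares meets the guarantee at every level of the return. For $J=1$, taking $\psi(y)=y$ in \eqref{eq:C} gives $C_1(\alpha)=\alpha$ and $\rho_1=1$, in agreement with Chen and Xie (2022). The next result evaluates the constant.

\begin{proposition}[Value of the Guarantee]\label{p:value}
We have $\rho_2=(3\sqrt5-5)/2$. The sequence $\rho_J$ is weakly decreasing. Its limit is $\rho_\infty=(1-e^{-t^*})/t^*$, where $t^*$ is the unique positive solution of
\begin{equation}\label{eq:limit}
\frac1t-\int_t^\infty\frac{dx}{x(e^x-1)}=1 .
\end{equation}
\end{proposition}

Numerically, $t^*\approx0.5206$ and $\rho_\infty\approx0.7795$. Mandates have no comparable guarantee. We always have $\Gd\ge\Gf/(J+1)$. But if $h_j(u)=\one\{u\le s\}$ for all $j$, then $\Gd/\Gf=B(s)/B((J+1)s)$, which tends to $1/(J+1)$ as $s\to0$.

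The guarantee also turns a local experiment into a bound on every infeasible policy. Suppose that the subsidies in the data generate a neighborhood of an interior share vector $p$. Then $S(p)=\E[Y\mid g=p]$ is identified. So are the slopes $\Lambda_j=R_j'(p_j)-R_0'(p_0)$, which measure the effect of moving take-up from $0$ to $j$.

\begin{corollary}[A Local Bound on the First-Best]\label{c:local}
Suppose that Assumptions \ref{a:logit}--\ref{a:rich} hold, $J\ge2$, and $\E[b(U)]\ge0$. For any interior $p$, the first-best welfare is at most
$\rho_J^{-1}\big(S(p)+\max_j\Lambda_j-\sum_jp_j\Lambda_j\big)$.
\end{corollary}

\subsection{Subsidies with prescribed take-up}

The optimal subsidy may need shares that differ from the first-best shares. This may be impossible when places are limited. We therefore compare an infeasible policy with the subsidy rule that fills the same number of places in each treatment.

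\begin{proposition}[Guarantee at Prescribed Shares]\label{p:quota}
Suppose that Assumptions \ref{a:logit}--\ref{a:rich} hold and $J\ge1$. If an infeasible policy $\tilde\tau$ has shares $q_j=\PP(\tilde\tau(U)=j)$, then
\[
G(q)\ \ge\ \Big[1-\Big(1-\frac1J\Big)^J\Big]\,\E\big[h_{\tilde\tau(U)}(U_{\tilde\tau(U)})\big].
\]
For each $J$, the constant cannot be increased.
\end{proposition}

Since the shares are unchanged, the subsidy rule respects any capacity limit or resource budget that depends only on enrollment.

\subsection{Illustration}

Table \ref{tab:1} collects the guarantees. The following two examples have $J=2$.

\begin{table}[htbp]\centering
\caption{Sharp fractions of the first-best gain under logit selection}\label{tab:1}
\medskip
\begin{tabular}{lccc}\toprule
 & $J=1$ & $J=2$ & $J\to\infty$\\\midrule
Optimal subsidy & $1$ & $0.8541$ & $0.7795$\\
Subsidy at the first-best shares & $1$ & $0.75$ & $0.6321$\\
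Best mandate & $0.5$ & $0.3333$ & $0$\\\bottomrule
\end{tabular}
\end{table}

\begin{example}[The Worst Case]\label{ex:gold}
Let $\gamma=(1+\sqrt5)/2$ and $h_j(u)=a_j\one\{u\le\ell_j\}$, where $a=(\gamma^4,\gamma^2,1)$ and $\ell=(\gamma^{-3},\gamma^{-2},\gamma)/\sqrt5$. Here $R_j'(p_j)=a_j\min\{1,\ell_j/p_j\}^2$. All three derivatives equal one at $p=(\gamma^{-1},\gamma^{-1},1)/\sqrt5$, which is therefore optimal. The gains are $\Gs=\sqrt5$ and $\Gf=\gamma^2$, and their ratio is $\rho_2$. Figure \ref{fig:1} shows the two assignments.
\end{example}

\begin{figure}[htbp]\centering
\begin{tikzpicture}[scale=1.15]
\draw[thick] (0,0)--(4,0)--(2,3.464)--cycle;
\draw (2,1.549)--(0,0) (2,1.549)--(4,0) (2,1.549)--(2,3.464);
\fill (2,1.549) circle (1.5pt) node[below=2pt] {$p$};
\node at (2.55,1.7) {$0$}; \node at (1.45,1.7) {$1$}; \node at (2,0.5) {$2$};
\node at (2,-0.5) {(a) Optimal subsidy};
\begin{scope}[xshift=6cm]
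\draw[thick] (0,0)--(4,0)--(2,3.464)--cycle;
\draw (3.578,0)--(1.789,3.098) (0.683,0)--(2.130,2.507);
\node at (2.894,1.549) {$0$}; \node at (1.17,1.44) {$1$}; \node at (2.13,0.84) {$2$};
\node at (2,-0.5) {(b) First-best};
\end{scope}
\end{tikzpicture}
\caption{Treatments on the simplex of resistances in Example \ref{ex:gold}. A subsidy rule can only move the point $p$.}\label{fig:1}
\end{figure}

\begin{example}[No Improvement on a Mandate]
Let $h_0(u)=4\cdot\one\{u\le1/2\}$ and $h_1=h_2=1$. Then $G(p)=1+3p_0$ for $p_0\le1/2$, and $G(p)=5-p_0-1/p_0$ otherwise. Hence $\Gs=\Gd=3$, while $\Gf=13/4$. If gains were measured from the best mandate instead of the baseline, no positive guarantee would hold, even with two programs.
\end{example}

\section{The Role of the Taste Distribution}\label{sec:taste}

With one program, the distribution of the taste shock can be normalized away. With several, it affects what subsidies can achieve.

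Let $\varepsilon_0,\dots,\varepsilon_J$ be i.i.d.\ with distribution function $F$. Let $D^z$ maximize $\varepsilon_j+z_j$, where the policy-maker may choose any $z\in\mathbb R^{J+1}$. As in Example \ref{ex:own}, the return to treatment $j$ is $f_j(\varepsilon_j)$, with $f_j$ nonnegative, weakly increasing and integrable. The first-best again observes the utility differences:
\[
\Gs=\sup_z\E\big[f_{D^z}(\varepsilon_{D^z})\big],\qquad
\Gf=\E\Big[\max_j\E\big[f_j(\varepsilon_j)\mid(\varepsilon_k-\varepsilon_0)_{k\le J}\big]\Big].
\]
Let $\rho(F)$ be the infimum of $\Gs/\Gf$ over all $J$ and all such returns with $\Gf>0$.

\begin{assumption}[Regular Tail]\label{a:tail}
The function $F$ is continuous, and $F(x)<1$ for all $x$. For large $x$ it has a continuous density, and the hazard rate $F'(x)/(1-F(x))$ tends to a limit $\kappa\in[0,\infty]$ as $x\to\infty$.
\end{assumption}

\begin{proposition}[Guarantees for Other Taste Distributions]\label{p:taste}
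Suppose that Assumption \ref{a:tail} holds. If $\kappa=0$ or $\kappa=\infty$, then $\rho(F)=1/2$. If $0<\kappa<\infty$, then $1/2<\rho(F)\le\rho_\infty$. For the Gumbel distribution, $\rho(F)=\rho_\infty$.
\end{proposition}

The normal distribution has $\kappa=\infty$, and Student's $t$ has $\kappa=0$. The reason for the result is that a large group of similar programs acts like one program whose shock is the maximum of theirs. With light tails, this maximum is nearly constant. With heavy tails, it is very dispersed. In both cases, the choice between the group and a single rival is governed by one side's shock, and the other side's information is lost. Exponential tails keep the two shocks on the same scale. The examples that approach $1/2$ use very many programs, and the proposition makes no claim about sharp constants for a fixed $J$.

\section{Conclusion}\label{sec:concl}

The first-best property of subsidy rules fails as soon as there are two programs. Under logit choice and positive selection on own resistance, however, unrestricted subsidies keep more than $77$ percent of the first-best gain over the baseline, however many programs compete. We have characterized the exact constant for each number of programs and shown how the uniform guarantee depends on the tail of the taste distribution. Our results do not cover correlated taste shocks, bounded subsidies, or a social cost of transfers.

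\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

Write $N(p,s)=pB(s/p)$, with $N(0,s)=0$. Since $B$ is bounded, concave and increasing with $B(0)=0$, the function $N$ is continuous, concave, and weakly increasing in each argument. For $J\ge2$, the derivative of $\varphi(p)=N(p,1)$ is $B(t)-tB'(t)>0$, where $t=1/p$. Hence $\psi$ is differentiable, convex and increasing. It satisfies $\psi(y)=y$ for $y\le1$ and $\psi(y)>y$ for $y>1$.

Let $|A|$ denote Lebesgue measure, and put $s_j(y)=|\{u\in[0,1]:h_j(u)>y\}|$. The events $\{h_j(U_j)>y\}$ and $\{U_j\le s_j(y)\}$ agree almost surely.

\begin{lemma}\label{lem:simplex}
For $s_0,\dots,s_J\ge0$ and $p\in\Delta$,
\[
\PP(U_j\le s_j\text{ for some }j)=B\Big(\sum_js_j\Big),\qquad \PP(D^p=j,\ U_j\le s_j)=N(p_j,s_j).
\]
\end{lemma}

\begin{proof}
The set $\{u\in\Delta:u\ge s\}$ is empty or a translate of $(1-\sum_js_j)\Delta$. This gives the first formula.

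For the second, let $p_j>0$ and write $u=tp+\sum_{k\ne j}c_ke_k$, where $t=u_j/p_j$, $c_k=u_k-tp_k$, and $e_k$ is the $k$th vertex of $\Delta$. Up to ties, $j$ is chosen if and only if every $c_k\ge0$. The choice region is thus the simplex with vertices $p$ and $e_k$, $k\neq j$, which has probability $p_j$. On this region $t$ is a barycentric coordinate, so its conditional distribution function is $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rep}]
By Lemma \ref{lem:simplex}, treatment $j$ contributes
\[
R_j(p_j)=\int_0^{p_j}h_j(u)B'(u/p_j)\,du=\int_0^\infty N(p_j,s_j(y))\,dy .
\]
The last integrand is concave and continuous in $p_j$. It is bounded by $B(s_j(y))$, whose integral is $\E h_j(U_j)<\infty$. For $J\ge2$ it is differentiable in $p_j>0$, with derivative between $0$ and $B(s_j(y))/p_j$. Dominated convergence gives continuity and differentiability. The first-order condition is sufficient by concavity.
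\end{proof}

For the next two proofs, let $J\ge2$ and let $\mu$ be the measure on $[0,1]$ with distribution function $B$. Define the \emph{cost} of a measurable set $A\subset[0,1]$ by
\[
c_\alpha(A)=|A|\,\psi\big(\alpha\mu(A)/|A|\big),
\]
with $c_\alpha(A)=0$ if $|A|=0$. The terms in \eqref{eq:C} are the costs of intervals, and
\begin{equation}\label{eq:cost}
N\big(c_\alpha(A),|A|\big)=\alpha\mu(A).
\end{equation}

\begin{lemma}\label{lem:interval}
If $A_0,\dots,A_J\subset[0,1]$ are disjoint and $0<\alpha<1$, then $\sum_jc_\alpha(A_j)\le C_J(\alpha)$.
\end{lemma}

\begin{proof}
Discard the null sets. Let $L_j$ be the tangent line of $\psi$ at $\alpha\mu(A_j)/|A_j|$, which is the average of $\alpha B'$ over $A_j$. Then
\[
\sum_jc_\alpha(A_j)=\sum_j\int_{A_j}L_j(\alpha B'(t))\,dt\le\int_0^1\max\Big\{0,\max_jL_j(\alpha B'(t))\Big\}\,dt .
\]
The lines $L_j$ are increasing and $B'$ is decreasing. Hence there are $0=t_0\le\dots\le t_{J+1}\le1$ such that the last integrand is given by a single line on each $(t_i,t_{i+1})$ and vanishes on $(t_{J+1},1)$. For an interval $A$ of positive length and a line $L\le\psi$,
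\[
\int_AL(\alpha B'(t))\,dt=|A|\,L\big(\alpha\mu(A)/|A|\big)\le c_\alpha(A).
\]
Summing over the intervals proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
\emph{The root.} Each term in \eqref{eq:C} is at most $(t_{i+1}-t_i)\psi(\alpha J)$, so the sum is jointly continuous in $\alpha<1$ and the $t_i$. The maximum is therefore attained, and $C_J$ is continuous. It is convex, with $C_J(0)=0$ and $C_J(\alpha)\ge c_\alpha([0,1])=\alpha$, so it is strictly increasing. As $\alpha\uparrow1$, the total cost of $[0,\frac12]$ and $[\frac12,1]$ tends to $\frac12\psi(2B(\frac12))+1-B(\frac12)$. This exceeds one because $2B(\frac12)>1$. Hence $\rho=\rho_J$ exists and is unique.

\emph{The guarantee.} By Lemma \ref{lem:simplex}, inequality \eqref{eq:dom} at level $y$ reads
\begin{equation}\label{eq:level}
\sum_jN(p_j,s_j(y))\ge\rho\,B\Big(\sum_js_j(y)\Big).
\end{equation}
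Each level defines a closed subset of $\Delta$. By compactness, it suffices to treat finitely many levels $y_1>\dots>y_n$.

Put $s_j^k=s_j(y_k)$ and $s_j^0=0$. Starting at the origin, lay half-open intervals end to end in $n$ rounds. In round $k$, lay one interval for each $j$, with label $j$ and length $s_j^k-s_j^{k-1}$. Let $A_j^k$ be the part of $[0,1]$ that receives label $j$ in the first $k$ rounds. Then
\[
|A_j^k|\le s_j^k,\qquad \sum_j\mu(A_j^k)=B\Big(\sum_js_j^k\Big).
\]
Define $\bar p_j=\max_kc_\rho(A_j^k)$. The maximizing $k$ may depend on $j$, but sets with different labels are always disjoint. Lemma \ref{lem:interval} therefore gives $\sum_j\bar p_j\le C_J(\rho)=1$. Choose any $p\in\Delta$ with $p\ge\bar p$. By \eqref{eq:cost} and monotonicity, $N(p_j,s_j^k)\ge\rho\mu(A_j^k)$ for all $j$ and $k$. Summing over $j$ gives \eqref{eq:level}. Integrating \eqref{eq:dom} over $y$ gives $\Gs\ge\rho\Gf$.

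\emph{Sharpness.} Take a maximizer of \eqref{eq:C} at $\alpha=\rho$. Put $\ell_i=t_{i+1}-t_i$ and $q_i=B(t_{i+1})-B(t_i)$. If $\ell_i=0$, set $h_i=0$ and omit $i$ from the sums below. Otherwise, set
\[
a_i=\psi'(\rho q_i/\ell_i)>0,\qquad h_i(u)=a_i\one\{u\le\ell_i\}.
\]
The $a_i$ are weakly decreasing, because $B$ is concave and $\psi$ is convex. The first-best thus selects the first $i$ with $U_i\le\ell_i$. By Lemma \ref{lem:simplex}, this index equals $i$ with probability $q_i$, so $\Gf=\sum_ia_iq_i>0$.

For any $p\in\Delta$, the tangent inequality for $\psi$ gives
\[
p_i=\ell_i\,\psi\big(N(p_i,\ell_i)/\ell_i\big)\ge\ell_i\,\psi(\rho q_i/\ell_i)+a_i\big(N(p_i,\ell_i)-\rho q_i\big).
\]
Summing over $i$ yields $1\ge C_J(\rho)+G(p)-\rho\Gf$. Since $C_J(\rho)=1$, we obtain $G(p)\le\rho\Gf$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:value}]
\emph{Two programs.} For $J=2$, we have $\psi(y)=y$ on $[0,1]$ and $\psi(y)=1/(2-y)$ on $[1,2)$. Let $\gamma=(1+\sqrt5)/2$ and $\alpha=1-\gamma^{-4}=(3\sqrt5-5)/2$. We show that $C_2(\alpha)=1$.

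The affine change of variable $w=2-\alpha B'(t)$ maps $[0,1]$ onto $[w_0,2]$, where $w_0=2\gamma^{-4}$. Multiplied by $2\alpha$, the cost of a cell $[w',w'']$ with midpoint $m$ is
\[
(w''-w')/m\quad\text{if }m<1,\qquad \int_{w'}^{w''}(2-w)\,dw\quad\text{if }m\ge1 .
\]
This is increasing in $w''$, so we may assume that the three cells cover $[w_0,2]$. The last cell then has $m>1$. Cells with $m\ge1$ have additive costs, and we merge them into one cell $[w,2]$. At most two cells remain, each with $m<1$.

Suppose that $w>1$, and let $m<1$ be the midpoint of the cell that ends at $w$. The derivative of the total in $w$ is $(1-m)\{2m-w(1+m)\}/m^2<0$. So we may assume that $w\le1$.

A cell inside $[w_0,1]$ whose endpoints have ratio $e^x$ contributes $2\tanh(x/2)$, which is concave in $x\ge0$. It is therefore optimal to split $[w_0,w]$ at its geometric mean. Writing $w=r^2w_0$ with $r\ge1$, the total and its derivative in $r$ are
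\[
\frac{4(r-1)}{r+1}+\frac{(2-w)^2}2\qquad\text{and}\qquad\frac2r\Big[(1-w)^2-\Big(\frac{r-1}{r+1}\Big)^2\Big].
\]
For $w\le1$, the derivative has the sign of $2/(r+1)-r^2w_0$. It changes from positive to negative at $r=\gamma$, where $w=2\gamma^{-2}<1$. The maximum is $4\gamma^{-3}+2\gamma^{-2}=3\sqrt5-5=2\alpha$, as required.

\emph{Monotonicity.} Fix $\alpha\in(0,1)$ and put $\beta=1-1/J$. Let $k(x)=(1-e^{-x})/x$, with $k(0)=1$, and let
\[
n_\beta(L)=k((1-\beta)L)/k(L).
\]
This is the average of $\xi^{-\beta}$ over $[e^{-L},1]$, so it is strictly increasing in $L$, and $n_\beta(\infty)=J$.

Describe cells in the variable $x=-J\log(1-t)\in[0,\infty]$. The cell $[x,x+L]$ has $\mu$-measure $q=e^{-x}(1-e^{-L})$, which does not depend on $J$. Its length $\ell$ in the variable $t$ satisfies
\begin{equation}\label{eq:len}
J\ell/q=e^{\beta x}n_\beta(L).
\end{equation}
Its cost $c$ solves $cB(\ell/c)=\alpha q$. Write $B(\ell/c)=1-e^{-M}$. If $M<\infty$, applying \eqref{eq:len} to the cell $[0,M]$ gives $\alpha n_\beta(M)=J\ell/q$. If $M=\infty$, then $\ell\ge c=\alpha q$, so $\alpha n_\beta(\infty)\le J\ell/q$. In both cases,
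\begin{equation}\label{eq:M}
c=\frac{\alpha q}{1-e^{-M_\beta}},\qquad M_\beta=\sup\big\{M:\alpha n_\beta(M)\le e^{\beta x}n_\beta(L)\big\}\ge L .
\end{equation}
An unbounded cell thus costs $\alpha q$ for every $J$.

Now let $L<\infty$ and $\chi(s)=s/(e^s-1)$, so that $(\log k)'(s)=(\chi(s)-1)/s$. For $M\ge L$, the inequality inside the supremum is equivalent to
\[
\int_L^M\frac{\chi((1-\beta)s)-\chi(s)}{\beta s}\,ds\ \le\ x+\frac1\beta\log\frac1\alpha .
\]
The function $\chi$ is convex, since $\chi''(2u)=(u\coth u-1)/(2\sinh^2u)$. The integrand is minus the slope of its chord over $[(1-\beta)s,s]$, so the left side increases in $\beta$. The right side decreases in $\beta$. Hence $M_\beta$ is weakly decreasing, and $c$ is weakly increasing, in $\beta\in[\frac12,1]$. A larger $J$ also allows more cells. Therefore $C_J(\alpha)$ is weakly increasing in $J$, and $\rho_J$ is weakly decreasing.

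\emph{The limit.} Let $\varphi_\infty(p)=p(1-e^{-1/p})=k(1/p)$, and let $\psi_\infty$ be its inverse. This inverse is convex and satisfies $\psi_\infty(y)\ge y$. Define
\[
C_\infty(\alpha)=\int_0^\infty\psi_\infty(\alpha e^{-s})\,ds=\int_0^\alpha\frac{\psi_\infty(y)}y\,dy .
\]
Consider a bounded cell. As $\beta\to1$, the functions $n_\beta$ converge to the strictly increasing function $n_1=1/k$. Hence $M_\beta\to M_1$, where $k(M_1)=\alpha q/L$. The cost of the cell thus increases to $L\psi_\infty(\alpha q/L)$. By Jensen's inequality, this limit is at most the integral of $\psi_\infty(\alpha e^{-s})$ over the cell. The cost $\alpha q$ of an unbounded cell obeys the same bound. So $C_J(\alpha)\le C_\infty(\alpha)$.

Conversely, $\alpha q/L$ is a value of $\alpha e^{-s}$ inside the cell. The sums $\sum_iL_i\psi_\infty(\alpha q_i/L_i)$ over fine partitions of long intervals $[0,\bar x]$ are therefore Riemann sums that approach $C_\infty(\alpha)$. It follows that $C_J(\alpha)\uparrow C_\infty(\alpha)$.

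Finally, substituting $y=k(x)$ gives
\[
C_\infty(k(t))=\int_t^\infty\frac1x\Big(\frac1x-\frac1{e^x-1}\Big)dx ,
\]
which is the left side of \eqref{eq:limit}. The integrand is positive and behaves like $1/(2x)$ near zero. Hence $C_\infty$ increases strictly from $0$ to $\infty$ on $[0,1)$, the root $t^*$ is unique, and $\rho_J\downarrow k(t^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:local}]
By concavity, every $p'\in\Delta$ satisfies
\[
S(p')\le S(p)+\sum_j(p_j'-p_j)\Lambda_j\le S(p)+\max_j\Lambda_j-\sum_jp_j\Lambda_j .
\]
By Proposition \ref{p:main}, $\E[b(U)]+\Gf\le\rho_J^{-1}(\E[b(U)]+\Gs)=\rho_J^{-1}\max_{p'}S(p')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:quota}]
The constant is $B(1/J)$. Since $B$ is concave and increasing, $B(t)\ge B(1/J)\min\{1,Jt\}$. Since also $\PP(U_j\le s)\le Js$,
\[
N(q_j,s)\ge B(1/J)\min\{q_j,Js\}\ge B(1/J)\,\PP(\tilde\tau(U)=j,\ U_j\le s).
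\]
Set $s=s_j(y)$, sum over $j$, and integrate over $y$.

For sharpness, let $h_1(u)=\one\{u\le s\}$ and let the other returns be zero. The first-best policy $\tilde\tau=\one\{U_1\le s\}$ has gain $q_1=B(s)$. The ratio of the gains is $B(s/B(s))$, which tends to $B(1/J)$ as $s\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:taste}]
Put $\bar F=1-F$, $H=-\log F$, and $\bar G=\E\max_jf_j(\varepsilon_j)$. We call $\varepsilon_j+z_j$ the \emph{score} of treatment $j$. Note that $\bar F\le H$ and that $-(\log H)'(x)\to\kappa$ as $x\to\infty$.

\medskip\noindent\emph{Step 1: we may replace $\Gf$ by $\bar G$ in the definition of $\rho(F)$.} Jensen's inequality gives $\Gf\le\bar G$. Now add $n$ treatments with zero return. This cannot raise $\Gs$, since removing them from any rule changes only choices that had zero return. The empirical distribution of the differences $\varepsilon_k-\varepsilon_0$ converges almost surely to $F(\cdot+\varepsilon_0)$. The infinite sequence of differences therefore determines $\varepsilon_0$, and hence every $\varepsilon_j$. By martingale convergence in $L^1$, $\Gf\to\bar G$ as $n\to\infty$.

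\medskip\noindent\emph{Step 2: $\rho(F)\ge1/2$.} The variables $E_j=H(\varepsilon_j)$ are i.i.d.\ standard exponential. Both $\Gs$ and $\bar G$ are continuous in the returns in $L^1$. So we may assume that each return, as a function of $E_j$, is a continuous decreasing bijection of $(0,\infty)$.

The return to $j$ then exceeds a given level exactly when $E_j<s_j$, for some $s_j$, and we can index the levels by $\tau=\sum_js_j\in(0,\infty)$. Call $j$ \emph{$\tau$-good} if $E_j<s_j(\tau)$. Some treatment is $\tau$-good with probability $1-e^{-\tau}$. For a given rule, put
\[
r(\tau)=\PP(\text{the chosen treatment is $\tau$-good})/(1-e^{-\tau}).
\]
If a mixture of rules has $r\ge c$ everywhere, then integration over levels gives $\Gs\ge c\bar G$.

Given positive cutoffs $\lambda_j$, choose $z_j$ with $H(-z_j)=\lambda_j$. Almost surely, the score of $j$ is positive if and only if $E_j<\lambda_j$. Rule A uses $\lambda_j=s_j(\log2)$. For $\tau\ge\log2$, its choice is $\tau$-good whenever some score is positive, which has probability $1/2$. For $\tau<\log2$, its choice is $\tau$-good if some score is positive and all positive scores belong to $\tau$-good treatments. With $s_j=s_j(\tau)\le\lambda_j$, this event has probability
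\[
\prod_j\big(1-e^{-s_j}+e^{-\lambda_j}\big)-\tfrac12\ \ge\ \prod_je^{s_j-\lambda_j}-\tfrac12=\tfrac12(e^\tau-1).
\]
Thus, for every $\tau$,
\begin{equation}\label{eq:A}
r_A(\tau)\ge\tfrac12\min\big\{e^\tau,(1-e^{-\tau})^{-1}\big\}>\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 3: $\rho(F)>1/2$ if $0<\kappa<\infty$.} There are constants $c_1,c_2>0$, depending only on $F$, such that
\[
c_1(x'-x)-c_2\le\log\frac{H(x)}{H(x')}\le c_2(x'-x+1)\qquad\text{whenever }x'\ge x\text{ and }H(x)\le4 .
\]
For a large $K$, put $\delta=1/(10K)$ and $L=c_2^{-1}\log K-1$. Rule B uses $\lambda_j=\max\{s_j(3),Ks_j(\delta)\}$, so that $\sum_j\lambda_j\le4$.

For $\tau\ge3$, its choice is $\tau$-good if some treatment is $3$-good and none has $E_j<Ks_j(\delta)$. Hence $r_B(\tau)\ge1-e^{-3}-\frac1{10}>\frac34$.

For $\tau\le\delta$, every $\tau$-good treatment has $E_j<\lambda_j/K$, and so has a score of at least $L$. The expected number of scores of at least $L$ is at most $\sum_jH(L-z_j)\le4e^{c_2-c_1L}$. Fix $K$, depending only on $F$, so that this bound is at most $\frac14$. Conditioning on the set of $\tau$-good treatments makes the other scores stochastically smaller. Hence $r_B(\tau)\ge\frac34$.

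By \eqref{eq:A}, $r_A$ exceeds $\frac12$ on $[\delta,3]$ by a margin that depends only on $F$. Mixing rule A with a small fixed weight on rule B therefore keeps $r$ bounded away from $\frac12$, uniformly in $\tau$, $J$ and the returns.

\medskip
In the remaining steps, $n\to\infty$, and every $o(1)$ is uniform in $z$.

\medskip\noindent\emph{Step 4: $\rho(F)\le1/2$ if $\kappa=\infty$.} Fix $\delta,\eta\in(0,1)$. Let $f_0=1$, and let $f_j=\delta^{-1}\one\{\varepsilon_j>x_n\}$ for $1\le j\le n$, where $n\bar F(x_n)=\delta$. Then $\bar G\to e^{-\delta}+(1-e^{-\delta})/\delta$. Because $\kappa=\infty$, we have $n\bar F(x_n-\eta)\to\infty$ and $n\bar F(x_n+\eta)\to0$.

Normalize $z_0=0$. Let $I$ index the $\lceil\eta n\rceil$ largest of $z_1,\dots,z_n$, and put $x^*=x_n+\min_{j\in I}z_j$. With probability $1-o(1)$, some score in $I$ exceeds $x^*-\eta$. So treatment $0$ contributes at most $\bar F(x^*-\eta)+o(1)$ to the gain. The treatments in $I$ contribute at most $\eta+o(1)$. Any other treatment with $\varepsilon_j\le x_n+\eta$ can be chosen only if $\varepsilon_0\le x^*+\eta$. These treatments therefore contribute at most
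\[
\delta^{-1}n\big[\bar F(x_n)F(x^*+\eta)+\bar F(x_n+\eta)\big]=F(x^*+\eta)+o(1).
\]
Since $F$ is uniformly continuous and $\eta$ is arbitrary, $\limsup_n\Gs\le1$. The limit of $\bar G$ tends to $2$ as $\delta\to0$.

\medskip\noindent\emph{Step 5: $\rho(F)\le1/2$ if $\kappa=0$.} Let $f_0=\delta^{-1}\one\{\varepsilon_0>x_0\}$, where $\bar F(x_0)=\delta$. Let $f_j=\one\{\varepsilon_j>x_n\}$ for $1\le j\le n$, where $n\bar F(x_n)=1/\delta$. Then $\bar G\to1+(1-\delta)(1-e^{-1/\delta})$.

Normalize $z_0=0$, let $M$ be the largest of the other scores, and choose $L$ with $\PP(|\varepsilon_0|>L)\le\delta^2$. Treatment $0$ contributes at most $\PP(M\le L)+\delta$. The others contribute at most
\[
\PP(M>L)+\delta^2+\sum_{j\ge1}\PP\big(\varepsilon_j>x_n,\ |\varepsilon_j+z_j|\le L\big).
\]
The sum is at most $2L\delta^{-1}\sup_{x\ge x_n}F'(x)/\bar F(x)=o(1)$. Thus $\limsup_n\Gs\le1+\delta+\delta^2$. Now let $\delta\to0$.

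\medskip\noindent\emph{Step 6: $\rho(F)\le\rho_\infty$ if $0<\kappa<\infty$.} Rescale the shocks so that $\kappa=1$, and fix $\alpha\in(\rho_\infty,1)$. The proof of Proposition \ref{p:value} gives finitely many consecutive bounded cells, starting at zero, with lengths $L_i$ and standard exponential probabilities $q_i$, such that
\[
\sum_iL_i\psi_\infty(y_i)\ge1,\qquad\text{where }y_i=\alpha q_i/L_i .
\]
The numbers $a_i=\psi_\infty'(y_i)$ are positive and decreasing. Let group $i$ consist of $\lfloor nL_i\rfloor$ treatments with return $a_i\one\{\varepsilon_j>x_n\}$, where $H(x_n)=1/n$. Then $\bar G\to\sum_ia_iq_i$.

Take any $z$ and let $m=\lceil\sqrt n\rceil$. Lower the $m$ largest coordinates of $z$ to the $m$th largest. Each of these treatments contributes $O(1/n)$, and the contributions of the others cannot fall. The gain therefore falls by at most $o(1)$.

The largest score has the continuous distribution function $F_{\max}(x)=\exp\{-\sum_jH(x-z_j)\}$. Shift all coordinates of $z$ equally so that the numbers $p_j=H(-z_j)$ sum to one. The $m$ largest of them are equal, so $p_j\le1/m$ for all $j$. Hence $\min_j(-z_j)\to\infty$. We also have
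\begin{equation}\label{eq:tail}
\log\big(H(x')/H(x)\big)=-(x'-x)(1+o(1))\qquad\text{as }\min\{x,x'\}\to\infty .
\end{equation}
It follows that $F_{\max}(x)\to F_0(x)=\exp(-e^{-x})$ for each $x$. By monotonicity, the convergence is uniform in $x$.

For $x\ge x_n$, Equation \eqref{eq:tail} also gives $e^{-H(x)/p_j}=F_0\big((x+z_j)(1+o(1))\big)$. Since $xF_0'(x)$ is bounded, this equals $F_{\max}(x+z_j)+o(1)$, uniformly in $x$ and $j$. Using $dF=-F\,dH$, we obtain
\begin{align*}
\PP(D^z=j,\ \varepsilon_j>x_n)&=\int_{x_n}^\infty F_{\max}(x+z_j)\,(-dH(x))\\
&=\int_0^{1/n}e^{-s/p_j}\,ds+\frac{o(1)}n=\frac{\varphi_\infty(np_j)+o(1)}n .
\end{align*}
For $j$ in group $i$, the tangent inequality gives $a_i\varphi_\infty(np_j)\le np_j-\psi_\infty(y_i)+a_iy_i$. Summing over the $O(n)$ treatments yields
\[
\Gs\le1-\sum_iL_i\psi_\infty(y_i)+\alpha\sum_ia_iq_i+o(1)\le\alpha\bar G+o(1).
\]
Letting $\alpha\downarrow\rho_\infty$ proves the upper bound.

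Finally, the Gumbel distribution has $\kappa=1$. For this distribution, Example \ref{ex:own}, Propositions \ref{p:main} and \ref{p:value}, and $\rho_1=1$ give the matching bound $\rho(F)\ge\rho_\infty$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chakravarty, A. K., J. B. Orlin, and U. G. Rothblum (1985). Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. \emph{Operations Research} 33.

Chawla, S., J. D. Hartline, D. L. Malec, and B. Sivan (2010). Multi-parameter mechanism design and sequential posted pricing. \emph{Proceedings of STOC}.

Chen, Y.-C. and H. Xie (2022). Personalized subsidy rules. arXiv:2202.13545.

Dahl, G. B. (2002). Mobility and the return to education: Testing a Roy model with multiple markets. \emph{Econometrica} 70.

Dubin, J. A. and D. L. McFadden (1984). An econometric analysis of residential electric appliance holdings and consumption. \emph{Econometrica} 52.

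Feige, U. and J. Vondr\'ak (2006). Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. \emph{Proceedings of FOCS}.

Ge, D., S. He, Y. Ye, and J. Zhang (2011). Geometric rounding: A dependent randomized rounding scheme. \emph{Journal of Combinatorial Optimization} 22.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

Jehiel, P. and B. Moldovanu (2001). Efficient design with interdependent valuations. \emph{Econometrica} 69.

Khodabakhsh, A., E. Pountourakis, and S. Taggart (2024). Simple delegated choice. arXiv:2406.16343.

Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

Kleinberg, J. and R. Kleinberg (2018). Delegated search approximates efficient search. \emph{Proceedings of EC}.

Lee, S. and B. Salani\'e (2018). Identifying effects of multivalued treatments. \emph{Econometrica} 86.

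Liu, Y. (2026). Policy learning under endogeneity using instrumental variables. arXiv:2206.09883.

Peng, B. and Z. G. Tang (2022). Order selection prophet inequality: From threshold optimization to arrival time design. \emph{Proceedings of FOCS}.

Peng, B. and Z. G. Tang (2026). Order-selection prophet inequality goes i.i.d. arXiv:2610.34892.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability} 12.

Singhal, N. (2026). The sharp free-order prophet inequality. arXiv:2612.26700.

\endgroup
\end{document}
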